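# Time Regularity and Continuity of Optimal Controls in State-Constrained Parabolic Problems with a Tikhonov Term

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the distributed control of a semilinear parabolic equation with a Tikhonov term and with constant two-sided bounds on the control and on the state. Casas proved that the controls satisfying the first order optimality system belong to $L^2(0,T;H^1(\Omega))$. We show that they also have a time derivative, with $(T-t)^\kappa\partial_t\bar u\in L^2(Q)$ for every $\kappa>1/2$, provided that the nonlinearity is independent of time or is of class $C^{1,1}$ in $(t,y)$. This holds in every dimension, for Lipschitz domains and bounded measurable time-independent coefficients. Without the condition on the nonlinearity, the optimal time regularity is of Nikolskii order $1/2$. With it, the controls are Hölder continuous before the final time in one space dimension. In every higher dimension they can be discontinuous, and their first derivatives need not be integrable to any power larger than two.

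**Keywords** Optimal control · State constraints · Semilinear parabolic equations · Regularity of optimal controls

## 1 Introduction

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded open set with Lipschitz boundary $\Gamma$. Given $0<T<\infty$, we write $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. The subject of this paper is the problem

$$
\text{(P)}\quad \min\{J(u):\ \alpha\le u\le\beta \text{ a.e. in }Q,\ \ \gamma_1\le y_u\le\gamma_2\text{ in }\bar Q\},
$$

$$
J(u)=\frac12\int_Q(y_u-y_d)^2\,dx\,dt+\frac\lambda2\int_Qu^2\,dx\,dt .
$$

Here $\lambda>0$, the bounds $\alpha<\beta$ and $\gamma_1<\gamma_2$ are real numbers, and $y_u$ solves

$$
Ly+a(x,t,y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_0\ \text{ in }\Omega,\tag{1}
$$

with $L=\partial_t+A$ and $Ay=-\sum_{i,j}\partial_{x_j}[a_{ij}(x)\partial_{x_i}y]$. The next two assumptions are always in force. They are contained in those of [6, Sect. 3], except that we allow $n>3$.

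**Assumption 1** We have $a_{ij}\in L^\infty(\Omega)$ and $\sum_{i,j}a_{ij}(x)\xi_i\xi_j\ge\Lambda|\xi|^2$ for some $\Lambda>0$, a.a. $x\in\Omega$ and all $\xi\in\mathbb R^n$.

**Assumption 2** The datum $y_0\in C(\bar\Omega)$ vanishes on $\Gamma$ and satisfies $\gamma_1<y_0<\gamma_2$ in $\bar\Omega$. The functions $y_d$ and $a(\cdot,\cdot,0)$ belong to $L^{\hat p}(0,T;L^{\hat q}(\Omega))$, where $\hat p,\hat q\in[2,\infty]$ and $\frac1{\hat p}+\frac n{2\hat q}<1$. The Carathéodory function $a$ is $C^2$ in $y$, $\partial_ya$ is bounded below, and $\partial_ya$ and $\partial_y^2a$ are bounded on $Q\times[-N,N]$ for every $N$.

Every bounded control then has a unique state in $L^2(0,T;H^1_0(\Omega))\cap C(\bar Q)$. We set

$$
\mathbb C=\{z\in C(\bar Q):\gamma_1\le z\le\gamma_2,\ z=0\text{ on }\Sigma\},
$$

$$
Z=\{z\in L^2(0,T;H^1_0(\Omega)):Lz\in L^\infty(Q),\ z(0)=0\}\subset C(\bar Q),
$$

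and $P(s)=\operatorname{Proj}_{[\alpha,\beta]}(-s/\lambda)$. A feasible control $\bar u$, with state $\bar y$, is called *stationary* if there are $\bar\varphi\in L^1(Q)$ and a finite real Borel measure $\bar\mu$ on $\Omega\times(0,T]$ such that, with $c=\partial_ya(x,t,\bar y)$,

$$
\int_Q\bar\varphi\,(Lz+cz)\,dx\,dt=\int_Q(\bar y-y_d)z\,dx\,dt+\int z\,d\bar\mu\quad\forall z\in Z,\tag{2}
$$

$$
\int(z-\bar y)\,d\bar\mu\le0\quad\forall z\in\mathbb C,\tag{3}
$$

$$
\bar u=P(\bar\varphi)\quad\text{a.e. in }Q.\tag{4}
$$

This is the system (28)–(31) of [6], with $\bar\mu=\bar\mu_Q+\bar\mu_\Omega\otimes\delta_T$. For $n\le3$, it holds at every solution of (P) satisfying the linearized Slater condition [6, Theorem 5]. Our starting point is the following result.

**Theorem 1** (Casas [6, Theorem 6]) *If $n\le3$, every stationary control belongs to $L^2(0,T;H^1(\Omega))$.*

Christof and Vexler [9] later obtained an adjoint state in $L^2(0,T;H^1_0(\Omega))\cap L^\infty(0,T;L^2(\Omega))$, without a Slater point, under a compatibility condition between the state bound and the operator. When only a weighted spatial mean of the state is constrained, time regularity of any order below $1/2$ is derived in [15, 16]. Much more is known for elliptic equations [8] and for ordinary differential equations [12]. The difficulties caused in the parabolic case by the lack of a bound on $\bar\varphi$ are discussed in [7]. To our knowledge, none of these works gives a square integrable time derivative of the control for (P), or decides whether it is continuous.

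For these two questions we use one more hypothesis.

**Assumption 3** For a.a. $x$, the function $(t,y)\mapsto a(x,t,y)$ is $C^1$. Its gradient is bounded and Lipschitz on $[0,T]\times[\gamma_1,\gamma_2]$, uniformly in $x$.

If $a$ does not depend on $t$, this follows from Assumption 2. We prove the following for every stationary control.

- Under Assumptions 1 and 2 alone, $\bar u$ has Nikolskii regularity of order $1/2$ in time (Theorem 2). This order is optimal (Example 1).
- Under Assumptions 1–3, $(T-t)^\kappa\partial_t\bar u\in L^2(Q)$ for every $\kappa>1/2$. Hence $\bar u\in H^1(\Omega\times(0,T'))$ for all $T'<T$. This is the main result (Theorem 3). The weighted estimate can fail for every $\kappa<1/2$ (Example 2).
- Under Assumptions 1–3 and for $n=1$, $\bar u$ is Hölder continuous in $\bar\Omega\times[0,T']$ for all $T'<T$ (Theorem 4).

For every $n\ge2$, Theorem 5 gives a problem for the heat equation whose optimal control is discontinuous, with $\partial_t\bar u,\nabla\bar u\notin L^p(Q)$ for any $p>2$. We do not settle the case $\kappa=1/2$, and we do not claim that our Hölder exponents are optimal.

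The proof of Theorem 3 uses second differences, as Frehse [10] did for elliptic variational inequalities of higher order. The obstacle is that cutting off in time produces a term pairing $\bar\varphi$ with $\partial_t^2\bar y$. We assume no compatibility between the control and the state bounds, so $\bar\varphi$ is not known to be square integrable. We control this term by a weighted estimate in which the weight is $1+|\bar\varphi|$ itself.

The paper is arranged as follows. The weighted estimate is proved in Sect. 2 and applied in Sect. 3. Continuity is studied in Sect. 4, and Sect. 5 contains the two remaining examples.

## 2 Estimates for the Adjoint State

We fix a stationary control. The letter $C$ denotes constants that may depend on the data and on $(\bar u,\bar\varphi,\bar\mu)$. We omit $dx\,dt$ in integrals over $Q$, and $\|\nu\|$ is the total variation of a measure $\nu$.

### 2.1 The Linear Equation

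Let $S(t)$ be the semigroup generated by $-A$ with Dirichlet conditions, and let $Rf(t)=\int_0^tS(t-s)f(s)\,ds$. Thus $Z=R(L^\infty(Q))$. We use three known facts, valid for both $A$ and $A^*$.

**(F1)** $S(t)$ has a kernel $G(t,x,\xi)\ge0$, smooth in $t>0$, with $\int_\Omega G\,d\xi\le1$. For some $b>0$,
$$
|\partial_t^jG(t,x,\xi)|\le Ct^{-j-n/2}e^{-b|x-\xi|^2/t},\qquad 0<t\le3T,\quad j=0,1,2 .
$$
See [2] and [17, Chapter 6].

**(F2)** $R$ maps $L^{\hat p}(0,T;L^{\hat q}(\Omega))$ into $L^\infty(Q)$. For $p>1+n/2$, it maps $L^p(Q)$ boundedly into a Hölder space, hence compactly into $C(\bar Q)$. See [13, §III.7, §III.10].

**(F3)** $\|\partial_tRf\|_{L^p(Q)}\le C_p\|f\|_{L^p(Q)}$ for $1<p<\infty$. See [14].

For a finite measure $\nu$ on $\Omega\times(0,T]$, define $R^*\nu$ by $\int_QfR^*\nu=\int Rf\,d\nu$ for all $f\in L^\infty(Q)$. By (F1), $\|S(t)\|_{L^p\to L^\infty}\le Ct^{-n/(2p)}$. Hölder's inequality in time and duality give, for $p>1+n/2$ and any interval $I\subset(0,T)$ of length $\ell$,

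$$
\|R^*\nu\|_{L^{p'}(\Omega\times I)}\le C_p\,\ell^{\,1-\frac{n+2}{2p}}\|\nu\| .\tag{5}
$$

The bound (F1) also yields

$$
|R^*\nu|\le C_\delta\|\nu\|\quad\text{at a.a. points at distance at least }\delta\text{ from }\operatorname{supp}\nu .\tag{6}
$$

Since $R^2f(t)=\int_0^t(t-s)S(t-s)f(s)\,ds$, we have

$$
R^*R^*\nu\le T\,R^*\nu\quad\text{if }\nu\ge0 .\tag{7}
$$

Finally, $\nu$ is the weak\* limit in $C(\bar Q)^*$ of functions $\nu_k\in C_c^\infty(Q)$ with $\|\nu_k\|_{L^1(Q)}\le\|\nu\|$. They can be chosen supported close to $\operatorname{supp}\nu$, and nonnegative if $\nu\ge0$. The functions $\varphi_k=R^*\nu_k\in H^1(Q)$ solve $-\partial_t\varphi_k+A^*\varphi_k=\nu_k$ with zero lateral and final values. The compactness in (F2), and testing with the truncation of $\varphi_k$ at level $N$ as in [6, Lemma 1], give

$$
\varphi_k\to R^*\nu\ \text{ in }L^1(Q),\qquad \Lambda\int_{\{|\varphi_k|<N\}}|\nabla\varphi_k|^2\le N\|\nu\| .\tag{8}
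$$

### 2.2 A Weighted Estimate

By (3), the positive and negative parts $\bar\mu^+$ and $\bar\mu^-$ are supported in $\{\bar y=\gamma_2\}$ and $\{\bar y=\gamma_1\}$, respectively. By Assumption 2, these are disjoint compact subsets of $\Omega\times(0,T]$. We put

$$
\sigma=\bar\mu+(\bar y-y_d-c\bar\varphi)\,dx\,dt,\qquad\omega=1+|\bar\varphi| .
$$

Then (2) says that $\bar\varphi=R^*\sigma$.

**Lemma 1** *We have $|\bar\varphi|\le C(1+R^*|\bar\mu|)$ and $R^*|\sigma|\le C\omega$ a.e. in $Q$.*

*Proof* Define $R_c$ and $R_c^*$ as above, with $L+c$ in place of $L$. By the comparison principle, $K^{-1}Rf\le R_cf\le KRf$ for $f\ge0$, where $K=e^{T\|c\|_\infty}$. By duality, the same inequalities hold between $R^*\nu$ and $R_c^*\nu$ for $\nu\ge0$.

From (2) we get $\bar\varphi=\phi_2-\phi_1+\phi_0$, where $\phi_2=R_c^*\bar\mu^+$, $\phi_1=R_c^*\bar\mu^-$, and $\phi_0=R_c^*(\bar y-y_d)$ is bounded by (F2). This proves the first inequality.

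The supports of $\bar\mu^\pm$ are at a positive distance from each other, so (6) gives $\min(\phi_1,\phi_2)\le C$. Therefore

$$
R^*|\bar\mu|\le K(\phi_1+\phi_2)=K\big(|\phi_2-\phi_1|+2\min(\phi_1,\phi_2)\big)\le C\omega .
$$

The first inequality and (7) give $R^*|\bar\varphi|\le C(1+R^*|\bar\mu|)\le C\omega$. Since $R^*|\bar y-y_d|$ is bounded, the second inequality follows. □

The next lemma rests on Glaeser's inequality for nonnegative functions [11], applied to the kernel in the time variable.

**Lemma 2** *For $f\in L^\infty(\Omega)$ and $0<t<t+h\le T$,*

$$
t^2|S(t+h)f-S(t)f|^2\le Ch^2\big[S(t+h)(f^2)+S(t)(f^2)\big]\quad\text{a.e. in }\Omega .
$$

*Proof* If $h\ge t$, this follows from $|S(s)f|^2\le S(s)(f^2)$. Suppose that $h<t$ and set $g(s)=G(s,x,\xi)$. On $[t/2,3t]$, (F1) gives $0\le g\le B$ and $t^2|g''|\le B$, where $B=Ct^{-n/2}e^{-b|x-\xi|^2/(3t)}$. For $s\in[t,2t]$ and $|\theta|\le1/2$,

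$$
0\le g(s+\theta t)\le g(s)+\theta t g'(s)+\tfrac12\theta^2B .
$$

If $g(s)>0$, the choices $\theta=\pm\frac12\sqrt{g(s)/B}$ give $t|g'(s)|\le3\sqrt{g(s)B}$. If $g(s)=0$, then $g'(s)=0$ and the same bound holds. Thus $\sqrt g$ is Lipschitz on $[t,2t]$ with constant $3\sqrt B/(2t)$, and

$$
|g(t+h)-g(t)|\le\frac{3h}{2t}\sqrt B\,\Big(\sqrt{g(t+h)}+\sqrt{g(t)}\Big).
$$

Multiply by $|f(\xi)|$, integrate in $\xi$, and use the Cauchy–Schwarz inequality and $\int_\Omega B\,d\xi\le C$. □

We write $D_h^+f(t)=[f(t+h)-f(t)]/h$ and $D_h^-f(t)=[f(t)-f(t-h)]/h$. Functions are extended by zero to negative times.

**Lemma 3** *Let $f\in L^\infty(Q)$ vanish outside $\Omega\times I$, where $I$ is an interval of length $\ell$. Let $0<h<T$ and $f_h(t)=f(t-h)$. Then, with $C$ independent of $f$, $I$ and $h$,*

$$
\Big|\int_Q\bar\varphi\,D_h^-Rf\Big|^2\le C\ell\int_Q\omega\,(f^2+f_h^2).
$$

*Proof* We have

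$$
\begin{aligned}
hD_h^-R^2f(t)={}&\int_0^t\min(h,t-s)\,S(t-s)f(s)\,ds\\
&+\int_0^{(t-h)^+}(t-h-s)\big[S(t-s)-S(t-h-s)\big]f(s)\,ds .
\end{aligned}
$$

Apply the Cauchy–Schwarz inequality in $s\in I$. Then use $|S(s)f|^2\le S(s)(f^2)$ in the first integral and Lemma 2 in the second. This gives

$$
|D_h^-R^2f|^2\le C\ell\,R(f^2+f_h^2).
$$

Both sides are continuous, so the inequality holds at every point of $\bar Q$. Since $R$ commutes with $D_h^-$,

$$
\Big|\int_Q\bar\varphi\,D_h^-Rf\Big|^2=\Big|\int D_h^-R^2f\,d\sigma\Big|^2\le C\ell\,\|\sigma\|\int_Q(f^2+f_h^2)\,R^*|\sigma| .
$$

Lemma 1 finishes the proof. □

## 3 Time Regularity of the Optimal Controls

Set $M=\lambda\max(|\alpha|,|\beta|)$. The function $P$ is nonincreasing and Lipschitz, and it is constant on each of $(-\infty,-M]$ and $[M,\infty)$.

### 3.1 General Nonlinearities

We combine the truncation method of [6] with the time translation argument of Alt and Luckhaus [1].

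**Theorem 2** *Under Assumptions 1 and 2, every stationary control belongs to $L^2(0,T;H^1(\Omega))$ and satisfies*

$$
\int_0^{T-h}\|\bar u(t+h)-\bar u(t)\|^2_{L^2(\Omega)}\,dt\le Ch\qquad\forall h\in(0,T).\tag{9}
$$

*Proof* Take a nondecreasing $\rho\in C^2(\mathbb R)$ with $\rho(s)=s$ on $[-M,M]$ and $\rho'=0$ outside $(-2M,2M)$. Then $\bar u=P(\rho(\bar\varphi))$. Apply (8) to $\nu=\sigma$ and set $\psi_k=\rho(\varphi_k)$. This sequence is bounded in $L^\infty(Q)\cap L^2(0,T;H^1_0(\Omega))$ and converges to $\rho(\bar\varphi)$ in $L^2(Q)$. Against test functions in $H^1_0(\Omega)\cap L^\infty(\Omega)$, it satisfies

$$
-\partial_t\psi_k+A^*\psi_k=g_k:=\rho'(\varphi_k)\nu_k-\rho''(\varphi_k)\sum_{i,j}a_{ij}\partial_{x_i}\varphi_k\partial_{x_j}\varphi_k .
$$

By (8), $g_k$ is bounded in $L^1(Q)$. Test the equation at time $s$ with $d_k(t)=\psi_k(t+h)-\psi_k(t)$ and integrate over $s\in(t,t+h)$:

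$$
\|d_k(t)\|_{L^2(\Omega)}^2\le C\int_t^{t+h}\Big(\|\nabla\psi_k(s)\|_{L^2(\Omega)}\|\nabla d_k(t)\|_{L^2(\Omega)}+\|g_k(s)\|_{L^1(\Omega)}\Big)ds .
$$

The integral of the right hand side over $t\in(0,T-h)$ is at most $Ch$. Let $k\to\infty$ and use that $P$ is Lipschitz. □

### 3.2 Nonlinearities That Are Regular in Time

**Theorem 3** *Under Assumptions 1–3, every stationary control satisfies*

$$
(T-t)^\kappa\,\partial_t\bar u\in L^2(Q)\qquad\forall\kappa>\tfrac12 .\tag{10}
$$

*In particular, $\bar u\in H^1(\Omega\times(0,T'))$ for every $T'<T$, and $\bar u\in C([0,T);L^2(\Omega))$.*

*Proof* Write $\bar a=a(x,t,\bar y)$ and choose $t_0\in(0,T/3)$ with $\operatorname{supp}\bar\mu\subset\Omega\times[3t_0,T]$. The proof has five steps.

*Step 1: Preliminary regularity.* By Lemma 1 and (6), $\bar\varphi$ is bounded in $\Omega\times(0,2t_0)$. Let $\chi(t)$ be smooth, equal to $1$ for $t\le t_0$ and to $0$ for $t\ge2t_0$. Taking $z=\chi Rf$ in (2), we find

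$$
\chi\bar\varphi=R^*\big[\chi(\bar y-y_d-c\bar\varphi)-\chi'\bar\varphi\big].
$$

The function in brackets is in $L^2(Q)$. Hence (F3) and (4) give $\partial_t\bar u\in L^2(\Omega\times(0,t_0))$.

Next, $a_0=a(\cdot,0,0)\in L^2(\Omega)$, and $\bar a-a_0$ is bounded by Assumption 3. We have
$$\bar y=S(t)y_0-Ra_0+R(\bar u-\bar a+a_0),\qquad \partial_tRa_0=S(t)a_0.$$
From (F1) and (F3) we conclude that

$$
\partial_t\bar y\in L^p(\Omega\times(t_0/2,T))\qquad\forall p<\infty .\tag{11}
$$

*Step 2: A second difference inequality.* Fix $\epsilon\in(0,1)$ and an open interval $I\subset(t_0/2,T)$ of length $\ell$. Take $\eta\in C_c^\infty(I)$ with $0\le\eta\le1$, $\eta=1$ on the middle half of $I$, and $\ell|\eta'|+\ell^2|\eta''|\le C$. Let $h>0$ be less than the distance from $\operatorname{supp}\eta$ to the endpoints of $I$. The constants below may depend on $\epsilon$, but not on $I$ or $h$.

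On $Q_\eta=\Omega\times\operatorname{supp}\eta$ we set

$$
v=D_h^+\bar u,\qquad w=D_h^+\bar y,\qquad g=D_h^+\bar a,\qquad\hat\omega(t)=\omega(t)+\omega(t+h).
$$

Products containing $\eta$ or its derivatives are extended by zero. For fixed $h$, the functions $v$, $w$ and $g$ are bounded. Moreover, $Lw=v-g$ and $|g|\le C(1+|w|)$.

By (11), $\|w\|_{L^p(Q_\eta)}\le C_p$ for every $p<\infty$. Choose $p$ with $\frac{n+2}{2p}\le\epsilon$. Then (5) and Hölder's inequality give

$$
\int_{\Omega\times I}\omega+\int_{Q_\eta}\hat\omega\,(1+w^2)\le C\ell^{1-\epsilon}.\tag{12}
$$

Let $z=D_h^-(\eta^2w)$ and $\theta=(\eta^2)'$. Then $z\in Z$ and $Lz=D_h^-[\eta^2(v-g)+\theta w]$. Furthermore,

$$
\bar y+\frac{h^2}2z=\Big(1-\frac{\eta^2(t)+\eta^2(t-h)}2\Big)\bar y(t)+\frac{\eta^2(t)}2\,\bar y(t+h)+\frac{\eta^2(t-h)}2\,\bar y(t-h).
$$

This convex combination belongs to $\mathbb C$, so (3) gives $\int z\,d\bar\mu\le0$. Inserting $z$ in (2) and summing by parts, we obtain

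$$
E:=-\int_Q\eta^2\,v\,D_h^+\bar\varphi\le X_1+X_2+X_3,\tag{13}
$$

where $E$ is finite and

$$
X_1=\int_Q\bar\varphi\,[D_h^-(\eta^2g)-cz],\qquad X_2=-\int_Q\bar\varphi\,D_h^-(\theta w),\qquad X_3=\int_Q(\bar y-y_d)z .
$$

*Step 3: A lower bound for $E$.* If $P(r)\ne P(s)$, the segment joining $r$ and $s$ meets $[-M,M]$. Hence $|r|,|s|\le M+|r-s|$. We also have $|P(r)-P(s)|\le\min(|r-s|/\lambda,\beta-\alpha)$. As $P$ is nonincreasing, it follows that

$$
(2+|r|+|s|)\,(P(r)-P(s))^2\le-C\,(r-s)(P(r)-P(s))\qquad\forall r,s\in\mathbb R .
$$

Taking $r=\bar\varphi(x,t+h)$ and $s=\bar\varphi(x,t)$ and using (4), we get

$$
\int_Q\hat\omega\,\eta^2v^2\le CE .\tag{14}
$$

*Step 4: Upper bounds for $X_1$, $X_2$ and $X_3$.* Expand $a(x,\cdot,\cdot)$ at $(t,\bar y(x,t))$. By Assumption 3, for $s\in\{t,t-h\}\cap\operatorname{supp}\eta$,

$$
|g(s)-c(t)w(s)-\partial_ta(x,t,\bar y(x,t))|\le Ch\,(1+w(s)^2).
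$$

Therefore

$$
|D_h^-(\eta^2g)-cz|(t)\le C\Big(|D_h^-\eta^2|(t)+[\eta^2(1+w^2)](t)+[\eta^2(1+w^2)](t-h)\Big).
$$

The function $D_h^-\eta^2$ is supported in $I$ and bounded by $C/\ell$. So (12) gives $|X_1|\le C\ell^{-\epsilon}$.

For $X_2$, note that $\theta w=Rf$ with $f=\theta(v-g)+\theta'w$. This function vanishes outside $Q_\eta$ and satisfies

$$
|f|\le C\ell^{-1}\eta|v|+C\ell^{-2}(1+|w|).
$$

Lemma 3, (14) and (12) yield

$$
X_2^2\le C\ell\int_{Q_\eta}\hat\omega f^2\le C\big(\ell^{-1}E+\ell^{-2-\epsilon}\big).
$$

Finally, by (F3) and (14),

$$
|X_3|\le C\|\partial_t(\eta^2w)\|_{L^2(Q)}\le C\|\eta^2(v-g)+\theta w\|_{L^2(Q)}\le C\big(\sqrt E+\ell^{-1}\big).
$$

We insert these bounds in (13) and use Young's inequality to get $E\le C\ell^{-1-\epsilon}$. Let $I'$ be the middle half of $I$. Letting $h\to0$ in (14), we conclude that

$$
\int_{\Omega\times I'}|\partial_t\bar u|^2\le C\ell^{-1-\epsilon}.\tag{15}
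$$

*Step 5: Summation.* Put $\vartheta=t_0/T$ and $s_k=T-(T-t_0)(1-\vartheta/4)^k$ for $k\ge0$. Let $I_k$ be centered at $s_k$, with length $\ell_k=\vartheta(T-s_k)$. Then $I_k\subset(t_0/2,T)$, the open intervals $I_k'$ cover $[t_0,T)$, and $T-t\le C\ell_k$ on $I_k$. By Step 1 and (15),

$$
\int_Q(T-t)^{2\kappa}|\partial_t\bar u|^2\le C+C\sum_{k\ge0}\ell_k^{2\kappa-1-\epsilon}.
$$

The sequence $\ell_k$ is geometric, so the series converges if $\epsilon<2\kappa-1$. This proves (10). The last assertions follow from (10) and Theorem 2. □

## 4 About the Continuity of the Optimal Controls

Functions in $H^1(\Omega\times(0,T'))$ need not be continuous, even when $n=1$. In that dimension, the sign of the multiplier supplies the missing information.

### 4.1 Case $n=1$

**Theorem 4** *Let $n=1$ and let Assumptions 1–3 hold. Every stationary control has a representative such that, for each $T'<T$,*

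$$
|\bar u(x,t)-\bar u(\xi,s)|\le C_{T'}\big(|x-\xi|^{1/4}+|t-s|^{1/6}\big)\qquad\forall(x,t),(\xi,s)\in\bar\Omega\times[0,T'] .
$$

*Proof* We may suppose that $\Omega$ is an interval.

*Step 1: Truncation.* By (5) with $p=2$, $\bar\varphi\in L^2(Q)$. Write $\bar\varphi=\Phi_2-\Phi_1+\Phi_0$, where

$$
\Phi_2=R^*\bar\mu^+,\qquad\Phi_1=R^*\bar\mu^-,\qquad\Phi_0=R^*(\bar y-y_d-c\bar\varphi).
$$

By (F2) and (F3), $\Phi_0\in L^\infty(Q)$ and $\partial_x(a_{11}\partial_x\Phi_0)\in L^2(Q)$. Hence $\partial_x\Phi_0\in L^2(0,T;L^\infty(\Omega))$.

Take a small $\delta>0$ such that $\operatorname{supp}\bar\mu$ is at distance at least $3\delta$ from $\Sigma$, and let $\Omega_\delta=\{x\in\Omega:\operatorname{dist}(x,\Gamma)<\delta\}$. By (6), we can fix

$$
N\ge M+\|\Phi_0\|_\infty+\|\min(\Phi_1,\Phi_2)\|_\infty+C_\delta\|\bar\mu\| .
$$

Set $\psi_j=\min(\Phi_j,N)$ for $j=1,2$, and $\psi=\psi_2-\psi_1+\Phi_0$. Where $\Phi_2>N$, we have $\bar\varphi\ge\psi\ge M$. Where $\Phi_1>N$, we have $\bar\varphi\le\psi\le-M$. Elsewhere $\psi=\bar\varphi$. Thus $\bar u=P(\psi)$.

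Apply (8) to $\bar\mu^\pm$, with $\nu_k\ge0$ supported at distance at least $2\delta$ from $\Sigma$. The functions $\min(\varphi_k,N)$ are supersolutions of the backward equation, and by (6) they equal $\varphi_k$ in $\Omega_\delta\times(0,T)$. Passing to the limit, we get $\psi_j\in L^2(0,T;H^1_0(\Omega))$ and

$$
-\partial_t\psi_j-\partial_x(a_{11}\partial_x\psi_j)\ge0\ \text{ in }\mathcal D'(Q),\quad\text{with equality in }\Omega_\delta\times(0,T).\tag{16}
$$

*Step 2: The time averages are Lipschitz.* Let $I\subset(0,T)$ be an interval of length $\tau\le\delta^2/4$. Let $\pi_j$ be the average of $\psi_j$ over $I$, and $F=a_{11}\pi_j'$. Since $0\le\psi_j\le N$, (16) gives

$$
F'\le N/\tau\ \text{ in }\Omega,\qquad|F'|\le N/\tau\ \text{ in }\Omega_\delta .
$$

Since $0\le\pi_j\le N$, on every interval of length $\sqrt\tau$ we have $\operatorname{ess\,inf}F\le C\tau^{-1/2}$ and $\operatorname{ess\,sup}F\ge-C\tau^{-1/2}$.

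The interval of this length to the left of $x$ gives $F(x)\le C\tau^{-1/2}$. The one to the right gives $F(x)\ge-C\tau^{-1/2}$. If one of them leaves $\Omega$, the other lies in $\Omega_\delta$ and gives both bounds.

The average of $\Phi_0$ over $I$ also has Lipschitz constant at most $C\tau^{-1/2}$, by the Cauchy–Schwarz inequality. So the average $\pi$ of $\psi$ over $I$ satisfies $\|\pi'\|_\infty\le C\tau^{-1/2}$.

*Step 3: Conclusion.* Let $t\in[0,T']$ and $I=(t,t+\tau)$, with $\tau\le(T-T')/2$ as well. Since $P$ is monotone and continuous, for a.a. $x$ the value $P(\pi(x))$ lies between the minimum and the maximum of $\bar u(x,\cdot)$ on $\bar I$. Hence

$$
|\bar u(x,t)-P(\pi(x))|\le\int_I|\partial_t\bar u(x,s)|\,ds .
$$

By Theorem 3, $\|\bar u(t)-P(\pi)\|_{L^2(\Omega)}\le C\tau^{1/2}$. The mean oscillation of $\bar u(t)$ on an interval of length $r$ is therefore at most

$$
C\big(r\tau^{-1/2}+r^{-1/2}\tau^{1/2}\big).
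$$

For small $r$, the choice $\tau=r^{3/2}$ gives the bound $Cr^{1/4}$. By Campanato's criterion [5], $\bar u(t)$ is bounded in $C^{1/4}(\bar\Omega)$, uniformly in $t\in[0,T']$.

Theorem 3 also gives $\|\bar u(t)-\bar u(s)\|_{L^2(\Omega)}\le C|t-s|^{1/2}$. Averaging over an interval of length $r$ containing $x$, we obtain

$$
|\bar u(x,t)-\bar u(x,s)|\le C\big(r^{1/4}+r^{-1/2}|t-s|^{1/2}\big).
$$

For small $|t-s|$, take $r=|t-s|^{2/3}$. □

### 4.2 Case $n\ge2$

In the remaining constructions, $a$ does not depend on $y$. Then (P) is strictly convex, and a stationary control is its unique solution. Indeed, if $u$ is feasible, (2)–(4) with $z=y_u-\bar y$ give $J'(\bar u)(u-\bar u)\ge0$.

The next example is built from the radial solution of the plate obstacle problem with a small contact disc. The loss of control on the modulus of continuity of second derivatives in the plate problem goes back to Caffarelli and Friedman [3]; see also [4]. Here the disc moves, and it appears and disappears in time.

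**Theorem 5** *Let $n\ge2$, $A=-\Delta$, $a=0$, $y_0=0$ and $\lambda=1$. There exist bounds $\alpha<0<\beta$, $\gamma_1<0<\gamma_2$ and a target $y_d\in\bigcap_{p<\infty}L^p(Q)$, bounded if $n=2$, such that the solution $\bar u$ of (P) is stationary, has compact support in $Q$, and satisfies:*

*(i) $\bar u$ has no continuous representative in $Q$;*

*(ii) neither $\partial_t\bar u$ nor $\partial_{x_1}\bar u$ belongs to $L^1(0,T;L^p(\Omega))$ for any $p>2$.*

Here the zero control is a Slater point, and the control constraints will be inactive.

*Proof* *Step 1: The profile.* Move the origin of space-time to a point of $Q$. Write $x=(x',x'')\in\mathbb R^2\times\mathbb R^{n-2}$, with Laplacians $\Delta'$ and $\Delta''$, and set

$$
\xi=x'-(t,0),\qquad r=|\xi|,\qquad s=(x'',t)\in\mathbb R^{n-1}.
$$

Let $m\in C_c^\infty(\mathbb R^{n-1})$ satisfy $0\le m\le1$ and be positive exactly in an open ball $B$ centered at $0$. Put $\varepsilon=e^{-1/m(s)}$ in $B$ and $\varepsilon=0$ elsewhere. If $B$ and $\max m$ are small, the compact set $K=\{s\in\bar B,\ r\le\max\varepsilon\}$ lies in $Q$. For $r>0$ define the smooth functions

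$$
q=1+m\log r,\qquad V=\tfrac14\big[r^2(q-m)+\varepsilon^2(q+m)\big].
$$

Let $w=V$ on $\{q>0\}=\{r>\varepsilon\}$, and $w=0$ elsewhere. The function $w$ is smooth outside $K$.

Where $m=0$, $V=r^2/4$. Where $m>0$, we have $q=m\log(r/\varepsilon)$ and $V=m\varepsilon^2F(q/m)$, with

$$
F(0)=F'(0)=0,\qquad F''(\tau)=\tau e^{2\tau}.
$$

Consequently $w\ge0$ and $\Delta'V=q$. Near the smooth hypersurface $H=\{q=0\}\subset K$, we have $w=k\,(q^+)^3$ with $k$ smooth and positive. In particular, $w$ is $C^2$ in $\{r>0\}$.

Regard $V$ as a function of $(\xi,m)$, for $r>\varepsilon$ and $r$ bounded. In this set,

$$
0<q\le C,\qquad m|\log r|\le C,\qquad|\partial_m^j\varepsilon^2|\le C_j\varepsilon^{3/2}.
$$

It follows that $\nabla_\xi^2V$, $\partial_m^jV$ and $\nabla_\xi\partial_m^jV$ are bounded for every $j\ge0$. The set $\{r=0\}$ has codimension two, so almost every line parallel to a coordinate axis misses it. Therefore $w\in W^{2,\infty}(Q)$ and $\Delta''w\in W^{1,\infty}(Q)$.

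*Step 2: The multiplier.* In $\{r>0\}$ we have, in the sense of distributions,

$$
\Delta^2w=\bar\mu+f_1,\qquad f_1=\chi_{\{q>0\}}\big(2(\Delta''m)\log r+(\Delta'')^2V\big).\tag{17}
$$

Here $\bar\mu\ge0$ is the measure on $H$ with surface density $6k|\nabla_xq|^4/|\nabla_{x,t}q|$. The function $f_1$ belongs to every $L^p(Q)$, $p<\infty$, and it vanishes if $n=2$.

To extend (17) across $\{r=0\}$, let $\zeta_\delta=\zeta(\log r/\log\delta)$, where $\zeta:\mathbb R\to[0,1]$ is smooth, equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. As $\delta\to0$, $\zeta_\delta\to1$ in $\{r>0\}$, while $\nabla_x\zeta_\delta$ and $\Delta\zeta_\delta$ tend to zero in $L^1(Q)$. Since $\Delta w$ is bounded,

$$
\int_Q\Delta w\,\Delta(\zeta_\delta\phi)\to\int_Q\Delta w\,\Delta\phi\qquad\forall\phi\in C_c^\infty(Q).
$$

Taking $\phi\ge0$ equal to $1$ near $K$, Fatou's lemma shows that $\bar\mu$ is finite. Dominated convergence then gives (17) in $\mathcal D'(Q)$.

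*Step 3: The control problem.* Take $\chi\in C_c^\infty(Q)$ with $0\le\chi\le1$ and $\chi=1$ near $K$. Set

$$
\bar y=\chi(1-w),\qquad\bar u=L\bar y,\qquad\bar\varphi=-\bar u .
$$

Choose $\gamma_2=1$, $\gamma_1<\min\bar y$ and $\beta=-\alpha>\|\bar u\|_\infty$. Then $\bar y\le1$, with equality on $H$, so (3) and (4) hold. By (17),

$$
-\partial_t\bar\varphi-\Delta\bar\varphi=-(\Delta^2-\partial_t^2)\bar y=\bar\mu+f,
$$

where $f$ belongs to every $L^p(Q)$, $p<\infty$, and is bounded if $n=2$. Let $y_d=\bar y-f$. All the terms have compact support in $Q$, so mollifying $z\in Z$ gives (2). Thus $\bar u$ is stationary and solves (P).

*Step 4: The singularity.* Near $K$,

$$
\bar u=q^++(\Delta''w-\partial_tw),
$$

and the second term is Lipschitz. Consider a point with $r=0$ and $s\in\partial B$. Each of its neighborhoods contains a nonempty open set where $q^+=0$ and another where $q^+>1/2$. This proves (i).

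Now let $s\in B$ with $m(s)$ small, and consider the set $\{x':\varepsilon<r<2\varepsilon,\ |\xi_1|>r/2\}$, whose area is $2\pi\varepsilon^2$. On this set,

$$
|\partial_{x_1}q|\ge\frac m{4\varepsilon},\qquad|\partial_tq+\partial_{x_1}q|=|\partial_tm\,\log r|\le\frac Cm .
$$

So $|\partial_{x_1}\bar u|$ and $|\partial_t\bar u|$ are both at least $m/(8\varepsilon)$ there. For $p>2$, their $L^p$ norms in the variable $x'$ are at least

$$
\tfrac18\,m\,e^{(1-2/p)/m}\ge c_p/m,\qquad c_p>0 .
$$

Since $m(s)\le C\operatorname{dist}(s,\partial B)$, the integral of these norms with respect to $s$ is infinite. Hölder's inequality in $x''$ gives (ii). □

## 5 Sharpness of the Time Estimates

In both examples, $n\ge1$, $A=-\Delta$, $\lambda=1$, $\gamma_1=-1$, $y_d=\bar y$, and $B$ is a ball with $\bar B\subset\Omega$. The function $a=a(x,t)$ is bounded, and we take $\beta=-\alpha>1+\|a\|_\infty$. The control $u=a$ has state $S(t)y_0$ and is a Slater point.

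**Example 1** Let $y_0=0$ and $\gamma_2=1$. Take $\bar y\in C_c^\infty(Q)$ with $0\le\bar y\le1$ and $\bar y=1$ on $\bar B\times\{T/2\}$. Define

$$
\bar\mu=\chi_B\,dx\otimes\delta_{T/2},\qquad\bar\varphi(t)=\begin{cases}S(T/2-t)\chi_B,&t<T/2,\\0,&t>T/2,\end{cases}
$$

and set $\bar u=-\bar\varphi$, $a=\bar u-L\bar y$. Assumptions 1 and 2 and relations (1)–(4) hold, so $\bar u$ solves (P). For small $h$, the left hand side of (9) is at least

$$
\int_0^h\|S(s)\chi_B\|_{L^2(\Omega)}^2\,ds=|B|h+o(h).
$$

Thus (9) is optimal, and Assumption 3 cannot be omitted from Theorems 3 and 4.

**Example 2** Let $g$ be supported in $\bar B$, with $0\le g\le1$ and $g\notin H^s(\Omega)$ for every $s>0$. A suitable cutoff of $2+\sum_{j\ge1}j^{-2}\cos(2^jx_1)$ has these properties. Take $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le1$ and $\zeta=1$ on $\bar B$. Set

$$
\bar y(t)=\frac12\int_0^{T-t}S(s)g\,ds+t\zeta,\qquad y_0=\bar y(0),\qquad\gamma_2=T .
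$$

Then $0\le y_0\le T/2$ and $0\le\bar y\le T$, with $\bar y=T$ on $\bar B\times\{T\}$. Put

$$
\bar\mu=g\,dx\otimes\delta_T,\qquad\bar u=-\bar\varphi=-S(T-t)g,\qquad a=-\tfrac12g-\zeta+t\Delta\zeta .
$$

Assumptions 1–3 and relations (1)–(4) hold, so $\bar u$ solves (P). Let $\lambda_j$ be the Dirichlet eigenvalues of $-\Delta$, and $g_j$ the Fourier coefficients of $g$. For $0\le\kappa<1/2$ and some $c_\kappa>0$,

$$
\int_Q(T-t)^{2\kappa}|\partial_t\bar u|^2=\sum_jg_j^2\lambda_j^2\int_0^Ts^{2\kappa}e^{-2\lambda_js}\,ds\ge c_\kappa\sum_j\lambda_j^{1-2\kappa}g_j^2 .
$$

The last series diverges because $g\notin H^{1-2\kappa}(\Omega)$. Hence the threshold $1/2$ in (10) cannot be lowered.

## References

1. Alt, H.W., Luckhaus, S.: Quasilinear elliptic-parabolic differential equations. Math. Z. **183**, 311–341 (1983)
2. Arendt, W., ter Elst, A.F.M.: Gaussian estimates for second order elliptic operators with boundary conditions. J. Operator Theory **38**, 87–130 (1997)
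3. Caffarelli, L.A., Friedman, A.: The obstacle problem for the biharmonic operator. Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) **6**, 151–184 (1979)
4. Caffarelli, L.A., Friedman, A., Torelli, A.: The two-obstacle problem for the biharmonic operator. Pacific J. Math. **103**, 325–335 (1982)
5. Campanato, S.: Proprietà di hölderianità di alcune classi di funzioni. Ann. Scuola Norm. Sup. Pisa (3) **17**, 175–188 (1963)
6. Casas, E.: The influence of the Tikhonov term in optimal control of partial differential equations. In: Doubova, A., et al. (eds.) Recent Advances in PDEs: Analysis, Numerics and Control. SEMA SIMAI Springer Series, vol. 17. Springer, Cham (2018)
7. Casas, E., Mateos, M., Rösch, A.: New second order sufficient optimality conditions for state constrained parabolic control problems. arXiv:2401.17621 (2024)
8. Casas, E., Mateos, M., Vexler, B.: New regularity results and improved error estimates for optimal control problems with state constraints. ESAIM Control Optim. Calc. Var. **20**, 803–822 (2014)
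9. Christof, C., Vexler, B.: New regularity results and finite element error estimates for a class of parabolic optimal control problems with pointwise state constraints. ESAIM Control Optim. Calc. Var. **27**, Paper No. 4 (2021)
10. Frehse, J.: Zum Differenzierbarkeitsproblem bei Variationsungleichungen höherer Ordnung. Abh. Math. Sem. Univ. Hamburg **36**, 140–149 (1971)
11. Glaeser, G.: Racine carrée d'une fonction différentiable. Ann. Inst. Fourier **13**, 203–210 (1963)
12. Hager, W.W.: Lipschitz continuity for constrained processes. SIAM J. Control Optim. **17**, 321–338 (1979)
13. Ladyzhenskaya, O.A., Solonnikov, V.A., Ural'tseva, N.N.: Linear and Quasilinear Equations of Parabolic Type. American Mathematical Society, Providence (1968)
14. Lamberton, D.: Équations d'évolution linéaires associées à des semi-groupes de contractions dans les espaces $L^p$. J. Funct. Anal. **72**, 252–262 (1987)
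15. Leykekhman, D., Vexler, B., Wagner, J.: A priori error estimates for optimal control problems governed by the transient Stokes equations and subject to state constraints pointwise in time. arXiv:2407.20702 (2024)
16. Meidner, D., Rannacher, R., Vexler, B.: A priori error estimates for finite element discretizations of parabolic optimization problems with pointwise state constraints in time. SIAM J. Control Optim. **49**, 1961–1997 (2011)
17. Ouhabaz, E.M.: Analysis of Heat Equations on Domains. Princeton University Press, Princeton (2005)
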